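# Sharp Rounds vs. Queries Tradeoffs in Noisy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Goyal and Saks [*Theory of Computing*, 2010, 113–134] found, up to a constant factor, the number of noisy queries needed to compute OR of $n$ bits in $r$ rounds. We find this number up to an additive $o(n)$, for every $r\ge2$ and every fixed noise rate and error probability. The iterated logarithm in their tradeoff is replaced by the iterates of an explicit function. Our lower bound holds for every Boolean function, with $n$ replaced by its fractional block sensitivity. We also obtain sharp asymptotics for one round, for deterministic trees, and for vanishing error.

**ACM Classification:** F.2.3

**AMS Classification:** 68Q17, 62L10

**Key words and phrases:** noisy computation, decision trees, rounds of adaptivity, direct sum

## 1 Introduction

An algorithm whose queries are answered unreliably must repeat them. If it can wait for the answers, it can save most of its repetitions for the variables that remain in doubt. This paper measures precisely how much each round of waiting saves in the noisy decision tree model of Feige, Raghavan, Peleg and Upfal [5].

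### 1.1 The tradeoff for OR

Each query asks for one input bit, and each answer is flipped independently with probability $\varepsilon\in(0,1/2)$. A *parallel noisy decision tree* (PNDT) submits its queries in rounds. Let $Q_r(f,\delta)$ be the least worst-case number of queries of a randomized $r$-round PNDT that computes $f$ with error at most $\delta$ on every input. Let $Q_r^{\det}(f,\delta)$ be the same quantity for deterministic PNDTs.

Feige et al. [5] computed $\mathsf{OR}_n$ with $O(n)$ queries, and Newman [14] did so in $O(\log^*n)$ rounds. The main theorem of Goyal and Saks [9] says that, for error below $1/4$ and $r\le\log^*_{1/\varepsilon}n-O(1)$, at least $\frac1{100}n\log^{(r)}_{1/\varepsilon}n$ queries are needed. For $\varepsilon<1/16$ their algorithm uses $n\lceil80\log^{(r)}_{1/\varepsilon}n\rceil$ queries.

Agarwal et al. [1] and Cohen-Addad, Mallmann-Trenn and Mathieu [3] proved related tradeoffs for selection problems, also without sharp constants. Zhu et al. [21] improved the dependence on $\varepsilon$ for one round and for unlimited rounds. When the rounds are unlimited and $\delta\to0$, they showed that the optimal expected number of queries is $(1+o(1))n\ln(1/\delta)/D$, with $D$ as below [22]. See Gu, Li and Xu [10] for the extension to all threshold functions. We know of no earlier determination of the leading constant for OR with limited rounds, or at constant error.

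Put
$$\lambda=\ln\frac{1-\varepsilon}{\varepsilon},\quad D=(1-2\varepsilon)\lambda,\quad V=4\varepsilon(1-\varepsilon)\lambda^2,\quad \bar\delta=\frac{\delta}{1-\delta},\quad p=1-\bar\delta=\frac{1-2\delta}{1-\delta}.$$
The function that takes the place of the logarithm is
$$\Gamma(A)=\min_{0\le t\le m}\ \frac{m+A\Pr[\mathrm{Bin}(m,\varepsilon)\ge t]}{\Pr[\mathrm{Bin}(m,1-\varepsilon)\ge t]}\qquad(A\ge0),$$
where the minimum is over pairs of integers $(m,t)$. We write $\Gamma^{(r)}$ for its $r$th iterate. Define $\psi:(0,\infty)\to\mathbb R$ by setting $\psi(e^{-\lambda h})=h/(1-2\varepsilon)$ for all integers $h$ and interpolating linearly.

**Theorem 1.1.** *Fix $\varepsilon,\delta\in(0,1/2)$, and let $r=r(n)\ge1$.*

1. *Suppose that $\log^*n-r\to\infty$, and let $L=\ln^{(r)}n$. Then*
$$Q_r(\mathsf{OR}_n,\delta)=pn\left(\frac LD+(1+o(1))\sqrt{\frac{VL\ln L}{D^3}}\right).$$
*If also $r\ge2$, then*
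$$Q_r(\mathsf{OR}_n,\delta)=pn\,\Gamma^{(r)}(n)+o(n).$$
2. *If $r-\log^*n\to\infty$, then $Q_r(\mathsf{OR}_n,\delta)=n\,\psi(\bar\delta)+o(n)$.*

At $\delta=1/4$ the leading term in part 1 is $\frac2{3D}n\ln^{(r)}n$. Part 2 includes fully adaptive trees. For $\varepsilon\le\delta$ it gives $p(1-\varepsilon)n/(1-2\varepsilon)^2+o(n)$.

### 1.2 Other functions, deterministic trees and small error

Theorem 1.1 comes from a direct sum theorem, which also covers the remaining range $r=\log^*n+O(1)$. Consider randomized $r$-round procedures that query a *single* bit, accept the value 0 with probability at most $\alpha$, and reject the value 1 with probability at most $\beta$. Let $c_r(\alpha,\beta)$ be the infimum of their expected number of queries when the bit is 0.

**Theorem 1.2.** *Fix $\varepsilon,\delta\in(0,1/2)$. Uniformly in $r\ge1$,*
$$Q_r(\mathsf{OR}_n,\delta)=\Big(1+O\big(\tfrac{\ln\ln n}{\ln n}\big)\Big)\,n\,c_r(1/n,\bar\delta).$$
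*Moreover, every total or partial Boolean function $f$ of fractional block sensitivity at least $k$ satisfies*
$$Q_r(f,\delta)\ge\Big(1-O\big(\tfrac{\ln\ln k}{\ln k}\big)\Big)\,k\,c_r(1/k,\bar\delta).$$

For $r\ge2$ we have $c_r(1/n,\bar\delta)=O(\ln\ln n)$, so the first formula has additive error $o(n)$. The second says that, for every number of rounds, OR is asymptotically the easiest function of its fractional block sensitivity.

Fractional block sensitivity can be polynomially larger than block sensitivity [7], so the second bound does not follow by restricting $f$ to disjoint blocks. Earlier general lower bounds include $\Omega(s\log s)$ for one round, where $s$ is the sensitivity [16, 6], and $\Omega(I\log I)$ for unlimited rounds, where $I$ is the total influence [11].

A deterministic PNDT can extract random bits from the noise, but only after it has committed to its first round. This changes both terms of the expansion. Let $\Phi$ be the standard normal distribution function.

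**Theorem 1.3.** *Fix $\varepsilon,\delta\in(0,1/2)$. If $r\ge1$, $\log^*n-r\to\infty$ and $L=\ln^{(r)}n$, then*
$$Q_r^{\det}(\mathsf{OR}_n,\delta)=n\left(\frac LD+\big(\Phi^{-1}(p)+o(1)\big)\sqrt{\frac{VL}{D^3}}\right).$$

Finally we let the error vanish. Put $\ell(u)=\max\{1,\ln u\}$, let $d(u\|v)$ be the binary Kullback–Leibler divergence, and let
$$H(a,b)=\inf_{\varepsilon<u<1-\varepsilon}\max\left\{\frac a{d(u\|\varepsilon)},\frac b{d(u\|1-\varepsilon)}\right\}.$$

**Theorem 1.4.** *Fix $\varepsilon\in(0,1/2)$. For every $\delta=\delta(n)\to0$ and every $r=r(n)\ge1$, both $Q_r(\mathsf{OR}_n,\delta)$ and $Q_r^{\det}(\mathsf{OR}_n,\delta)$ equal*
$$(1+o(1))\,n\,H\big(\ell^{(r)}(n/\delta),\ \ln(1/\delta)\big).$$

In particular, $r$ rounds attain the bound of [22] exactly when $\ell^{(r)}(n/\delta)=o(\ln(1/\delta))$.

Like Goyal and Saks, we eliminate rounds one at a time. We first pass from $n$ bits to one bit, where elimination becomes an inequality with no error term. To do this we condition the tree on giving the correct output, and observe that the conditioning barely affects the answers on a typical variable. Spreading the cost of conditioning over coordinates is familiar from Raz's parallel repetition theorem [15]. Noise-free direct sum results for OR were proved by Göös et al. [8] up to a constant factor, and by Suruga [18] exactly for algorithms without false positives.

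The one-bit analysis uses classical ideas of Wald [20], Strassen [17] and Hoeffding [12]. Charging only for queries to the value 0 is also natural in the search for a biased coin [2, 13].

**Organization of the paper.** Section 2 defines one-bit tests and studies $\Gamma$. Section 3 gives the algorithms. Section 4 gives the lower bounds and completes the proofs of Theorems 1.1 and 1.2. Theorems 1.3 and 1.4 are proved in Section 5, and Section 6 lists open questions.

## 2 Preliminaries

In each round, a deterministic PNDT submits a list of variables that depends on the answers from earlier rounds. The list may be empty and may contain repetitions. A randomized PNDT is a finitely supported distribution on deterministic ones.

A set $B$ of variables is a *sensitive block* of $f$ at $x$ if the input $x^B$, obtained by flipping $B$, lies in the domain of $f$ and $f(x^B)\ne f(x)$. The *fractional block sensitivity* $\mathrm{fbs}(f)$ is the largest $k$ for which some $x$ has a distribution on its sensitive blocks with $\Pr[i\in B]\le1/k$ for all $i$. Thus $\mathrm{fbs}(\mathsf{OR}_n)=n$.

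### 2.1 Tests

A *test* $T$ is a randomized PNDT on one variable $z$. It *accepts* if it outputs 1. Subscripts on $\Pr$ and $\mathbb E$ give the value of $z$. If $N$ is the number of queries, put
$$\alpha(T)=\Pr\nolimits_0[\text{accept}],\quad\beta(T)=\Pr\nolimits_1[\text{reject}],\quad\pi(T)=1-\beta(T),\quad c(T)=\mathbb E_0N.$$
The event $N=0$ depends only on the coins, so
$$c(T)\ge\pi(T)-\alpha(T).\tag{2.1}$$

Let $S$ be the number of answers 1 minus the number of answers 0. The *likelihood ratio* $\Lambda=e^{\lambda S}$ satisfies $\Pr_1[F]=\mathbb E_0[\Lambda\mathbf 1_F]$ for every event $F$ determined by the execution.

For $m$ queries write $Y_m=\ln\Lambda$. Every one-round test with exactly $m$ queries satisfies, for all real $y$,
$$\pi(T)\le\Pr\nolimits_1[Y_m>y]+e^y\alpha(T).\tag{2.2}$$
When $z=1$, $Y_m$ has mean $mD$ and variance $mV$. The Berry–Esseen theorem gives, uniformly in $y$,
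$$\Pr\nolimits_1[Y_m>y]=\Phi\Big(\frac{mD-y}{\sqrt{mV}}\Big)+O(m^{-1/2}),\tag{2.3}$$
and likewise for the event $Y_m\ge y$.

The test that accepts when $Y_m\ge y$ has $\alpha\le e^{-y}\pi$. For $y=0$ we call it the *majority test*. Its errors satisfy
$$\alpha+\beta=\mathbb E_0\min(\Lambda,1)\le\mathbb E_0\sqrt\Lambda=\zeta^m,\qquad\text{where }\zeta=2\sqrt{\varepsilon(1-\varepsilon)}<1.$$

### 2.2 The function $\Gamma$ and its iterates

The ratio defining $\Gamma(A)$ is at least $m$, and equals $A$ for $m=0$. Hence the minimum is attained and $\Gamma(A)\le A$. As a minimum of nondecreasing affine functions, $\Gamma$ is nondecreasing and concave. Since $\Gamma(0)=0$,
$$s\,\Gamma^{(j)}(A)\le\Gamma^{(j)}(sA)\le\Gamma^{(j)}(A)\qquad(0\le s\le1).\tag{2.4}$$
Also, for every $m\ge 0$ and every $\varphi:\{0,1\}^m\to[0,1]$,
$$m+A\,\mathbb E_0\varphi\ge\Gamma(A)\,\mathbb E_1\varphi.\tag{2.5}$$
Indeed, $\mathbb E_0[(\Gamma(A)\Lambda-A)\varphi]$ is largest when $\varphi$ is the indicator of $\Gamma(A)\Lambda>A$. This event is empty or has the form "at least $t$ answers are 1". In either case the expectation is at most $m$.

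Write $\sigma(a)=\sqrt{Va\ln a/D^3}$.

**Lemma 2.1.** *As $a=\ln A\to\infty$, we have $\Gamma(A)=a/D+(1+o(1))\sigma(a)$. For every minimizing pair $(m,t)$, the test that accepts when at least $t$ of $m$ answers are 1 has $\beta=O(\sqrt{\ln a/a})$.*

*Proof.* Take $m=\lceil a/D+\sigma(a)\rceil$ and accept when $Y_m\ge a$. Then $A\alpha\le\pi$, and $(mD-a)/\sqrt{mV}=\sqrt{\ln a}+O(\ln a/\sqrt a)$. By (2.3), $1-\pi=O(a^{-1/2})$. Hence
$$\Gamma(A)\le m/\pi+1=a/D+\sigma(a)+O(\sqrt a).$$

Now take a minimizing pair, so that $m+A\alpha=\pi\Gamma(A)$. From $\pi\le e^{\lambda m}\alpha\le e^{\lambda m}\pi\Gamma(A)/A$ we get $m=\Omega(a)$. Thus $m=\Theta(a)$ and $\pi\ge m/\Gamma(A)=\Omega(1)$.

Let $y=a-2\ln a$ and $\xi=(mD-y)/\sqrt{mV}$. Since $e^y\alpha=O(1/a)$, (2.2) and (2.3) give
$$\pi\le\Phi(\xi)+O(a^{-1/2}).\tag{2.6}$$
So $\xi\ge-O(1)$, that is, $m\ge a/D-O(\sqrt a)$. It follows that $\beta\le1-m/\Gamma(A)=O(\sqrt{\ln a/a})$.

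Using (2.6) again, $\Phi(-\xi)=O(\sqrt{\ln a/a})$, so $\xi\ge(1-o(1))\sqrt{\ln a}$. Therefore $\Gamma(A)\ge m\ge a/D+(1-o(1))\sigma(a)$. □

**Lemma 2.2.** *The following hold uniformly in $r\ge1$.*

1. *If $L=\ln^{(r)}A\to\infty$, then $\ln\Gamma^{(j-1)}(A)=\ln^{(j)}A+O(1)$ for $1\le j\le r$, and $\Gamma^{(r)}(A)=L/D+(1+o(1))\sigma(L)$.*
2. *If $n/\ln^2n\le A\le n\ln^2n$, then $\Gamma^{(r)}(A)-\Gamma^{(r)}(n)$ is $o(\sigma(\ln n))$ for $r=1$ and $o(1)$ for $r\ge2$.*

*Proof.* Let $K=|\ln D|+1$, and suppose that $|\ln\Gamma^{(j-1)}(A)-\ln^{(j)}A|\le K$, as holds for $j=1$. Since $\ln^{(j)}A\ge L$ is large, Lemma 2.1 puts $\Gamma^{(j)}(A)$ within a factor $e$ of $\ln^{(j)}A/D$. This gives the same inequality for $j+1$. Applying Lemma 2.1 to $\Gamma^{(r-1)}(A)$ finishes part 1.

In part 2, the case $r=1$ follows from Lemma 2.1. It gives $\Gamma(A)/\Gamma(n)=1+o(\sqrt{\ln\ln n/\ln n})$, and by (2.4) the same estimate holds for $\Gamma^{(r)}(A)/\Gamma^{(r)}(n)$. For $r\ge2$ we multiply by $\Gamma^{(r)}(n)\le\Gamma^{(2)}(n)=O(\ln\ln n)$. □

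### 2.3 Other notation

We let $\log^*n$ be the least $r$ with $\ln^{(r)}n\le1$. Thus $\log^*n-r\to\infty$ means that $\ln^{(r)}n\to\infty$. Kullback–Leibler divergence, in natural units, is written $\mathrm{KL}$. Implied constants may depend on $\varepsilon$, and on $\delta$ when it is fixed, but never on $r$ or $f$. Asymptotic statements assume that $n$ and $k$ are large.

## 3 Tradeoff upper bounds for OR

Our algorithm treats the variables separately. A test may be expensive on a variable equal to 1. This does no harm, because a large total cost is itself evidence that the OR is 1.

> **$\mathsf{PAR\_OR}(T,\theta,Q)$**
>
> Run independent copies of the test $T$ on $x_1,\dots,x_n$ in parallel. If a round would bring the total number of queries above $Q$, output 1 instead of executing it. If some copy accepts, output 1. Otherwise output 1 with probability $\theta$, and 0 with probability $1-\theta$.

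**Lemma 3.1.** *$\mathsf{PAR\_OR}$ errs with probability at most $(1-\theta)\beta(T)$ on a nonzero input. On $0^n$ it errs with probability at most $\theta+n\alpha(T)+\omega$, where $\omega$ is the probability that $n$ independent runs of $T$ on the value 0 make more than $Q$ queries in all. If $T$ always makes $O(\ln n)$ queries and $Q=\lceil nc(T)+n^{2/3}\rceil$, then $\omega=O(n^{-1/3}\ln^2n)$.*

*Proof.* If $x_i=1$, the output 0 requires both that copy $i$ rejects and that the final coin gives 0. The bound for $0^n$ is a union bound, and the estimate for $\omega$ is Chebyshev's inequality. □

The next lemma shows that small improvements in the errors cost few queries and no rounds. The lower bound will use it too.

**Lemma 3.2.** *Fix $\delta$ and let $\gamma=1/\ln^2n$. Let $T$ be an $r$-round test with $\alpha(T)\le1/(\gamma^3n)$ and $\beta(T)\le\bar\delta+4\gamma$. Then there is an $r$-round test $T'$ that always makes $O(\ln n)$ queries and satisfies*
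$$\alpha(T')\le\gamma/n,\qquad\beta(T')\le\bar\delta-4\gamma,\qquad c(T')\le\Big(1+O\big(\tfrac{\ln\ln n}{\ln n}\big)\Big)c(T).$$

*Proof.* Choose $U=O(\ln n)$ and $w=O(\ln\ln n)$ with $\zeta^U\le n^{-2}$ and $\zeta^w\le\gamma^5$. We modify $T$ three times.

*Step 1.* If $T$ would make more than $U$ queries, make only the first $U$ and decide by majority. The cost does not grow, and each error grows by at most $n^{-2}$. Now $\alpha\le2/(\gamma^3n)$ and $\beta\le\bar\delta+5\gamma$.

*Step 2.* In the round in which the number of queries first reaches $n_0=\ln n/(2\lambda)$, make $w$ extra queries and set their answers aside. Accept exactly when the previous test accepts, the extra queries were made, and their answers pass the majority test.

By Markov's inequality the cost grows by a factor of at most $1+w/n_0$. When $z=1$, the previous test accepts after fewer than $n_0$ queries with probability at most $e^{\lambda n_0}\cdot2/(\gamma^3n)\le\gamma$. So now $\alpha\le2\gamma^2/n$ and $\beta\le\bar\delta+7\gamma$.

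*Step 3.* With probability $12\gamma/\bar\delta$, run the majority test on $U$ queries instead. Then
$$\alpha\le2\gamma^2/n+n^{-2}\le\gamma/n,\qquad\beta\le\bar\delta-5\gamma+n^{-2}\le\bar\delta-4\gamma.$$
The cost grows by $O(1/\ln n)$, which is $O(c(T)/\ln n)$ by (2.1). □

Apply Lemma 3.2 to a test that nearly attains $c_r(1/n,\bar\delta)$. Run $\mathsf{PAR\_OR}$ on the result, with $\theta=\delta-2\gamma$ and $Q$ as in Lemma 3.1. The error on $0^n$ is at most $\theta+\gamma+\omega\le\delta$. On other inputs it is at most $(1-\delta+2\gamma)(\bar\delta-4\gamma)\le\delta$. Absorbing the term $n^{2/3}$ by (2.1), we get
$$Q_r(\mathsf{OR}_n,\delta)\le\Big(1+O\big(\tfrac{\ln\ln n}{\ln n}\big)\Big)\,n\,c_r(1/n,\bar\delta).\tag{3.1}$$

It remains to build good tests. As in the algorithm $\mathsf{FAST\_OR}$ of [9], a variable must pass a sequence of ever longer checks. Here $\Gamma$ dictates the length and the threshold of each check.

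> **$\mathsf{CASCADE}_{r,A}$**
>
> Let $A_j=\Gamma^{(j)}(A)$, and let $(m_j,t_j)$ be a minimizing pair for $\Gamma(A_{j-1})$. Execute stages $j=r,r-1,\dots,1$, one per round. Stage $j$ makes $m_j$ queries and rejects if fewer than $t_j$ of its answers are 1. Accept if no stage rejects.

**Lemma 3.3.** *If $\ln^{(r)}A\to\infty$, then $\mathsf{CASCADE}_{r,A}$ always makes $O(\ln A)$ queries, has $\pi=1-o(1)$, and satisfies $c+A\alpha\le\pi\cdot(\Gamma^{(r)}(A)+o(1))$.*

*Proof.* Let $L_j=\ln^{(j)}A$. Let $\alpha_j$ and $\pi_j$ be the probabilities of passing stage $j$ when $z=0$ and $z=1$. By Lemmas 2.1 and 2.2, $m_j\le A_j=O(L_j)$ and $1-\pi_j=O(L_j^{-1/3})$. Since $L_{j-1}=e^{L_j}$, we get
$$\sum_jm_j=O(\ln A),\qquad\pi=\prod_j\pi_j=1-o(1),\qquad\prod_{j<r}\pi_j=1-O(e^{-L_r/3}).$$

Let $C_j$ be the value of $c+A\alpha$ for the test consisting of stages $j,\dots,1$. Then $C_0=A$ and $C_j=m_j+\alpha_jC_{j-1}$. By induction,
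$$C_j\le m_j+\alpha_jA_{j-1}=\pi_jA_j\le A_j.$$
Hence $C_r/\pi\le A_r/\prod_{j<r}\pi_j=A_r+O(L_re^{-L_r/3})$. □

**Corollary 3.4.** *Fix $\delta$. If $\log^*n-r\to\infty$, then $c_r(1/n,\bar\delta)\le p\,\Gamma^{(r)}(n\ln^2n)+o(1)$. If $r-\log^*n\to\infty$, then $c_r(1/n,\bar\delta)\le\psi(\bar\delta)+o(1)$.*

*Proof.* Let $A=n\ln^2n$. Since $\Gamma^{(r)}(A)\le\Gamma(A)=O(\ln n)$, the cascade of Lemma 3.3 has $\alpha=o(1/n)$. For the first claim, run it with probability $p/\pi$ and otherwise reject.

For the second claim, fix $\eta\in(0,\bar\delta)$ and let $s=\psi(\bar\delta-\eta)$. By the definition of $\psi$, there is a random integer $h\ge0$, taking at most two values, with $\mathbb Ee^{-\lambda h}=\bar\delta-\eta$ and $\mathbb Eh/(1-2\varepsilon)=s$.

Begin with $J$ rounds of one query each, rejecting as soon as $S=-h$. By the gambler's ruin formulas, when $z=1$ the walk $S$ ever reaches $-h$ with probability $\bar\delta-\eta$. When $z=0$ it reaches $-h$ in expected time $s$, and so survives $J$ rounds with probability at most $s/J$.

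On survival, run $\mathsf{CASCADE}_{r',A}$, where $r'$ is largest subject to $\ln^{(r')}A\ge K$. For a large constant $K=K(\eta)$, this cascade has $\beta\le\eta$ and $c+A\alpha\le2e^K/D$. The whole test has $\alpha\le1/n$, $\beta\le\bar\delta$ and cost at most $s(1+2e^K/(DJ))$. It uses at most $J+\log^*n+1$ rounds, which is at most $r$ for large $n$. Let $J\to\infty$ and then $\eta\to0$. □

## 4 Tradeoff lower bounds

A general PNDT may let the answers on one variable influence how it queries another. We show that this brings almost no advantage, by extracting from any PNDT a test with the parameters that $\mathsf{PAR\_OR}$ needs.

### 4.1 The embedding lemma

We need one inequality. If $P,R$ are distributions on a finite set and $0\le X\le K$, then
$$\sqrt{\mathbb E_RX}\le\sqrt{\mathbb E_PX}+\sqrt{K\cdot\mathrm{KL}(P\|R)}.\tag{4.1}$$
Indeed, $\|\sqrt{XR}\|_2\le\|\sqrt{XP}\|_2+\sqrt K\,\|\sqrt R-\sqrt P\|_2$, and
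$$\|\sqrt R-\sqrt P\|_2^2=2\Big(1-\sum\sqrt{PR}\Big)\le-2\ln\sum\sqrt{PR}\le\mathrm{KL}(P\|R),$$
where the last step is Jensen's inequality.

**Lemma 4.1 (Embedding).** *Let $\mathcal T$ be an $r$-round PNDT that computes $f$ with error at most $\delta<1/2$ using at most $Q$ queries, and let $x$ be an input. There are numbers $q_i,\kappa_i\ge0$ with $\sum_iq_i\le Q$ and $\sum_i\kappa_i\le\bar\delta$ such that the following holds. For every sensitive block $B$ at $x$, every $\tau>0$ and every integer $U\ge1$, there is an $r$-round test $T_B$ with*
$$c(T_B)\le\big(\sqrt{q_B}+\sqrt{U\kappa_B}\big)^2,\tag{4.2}$$
$$\beta(T_B)+\tau\alpha(T_B)\le\big(\sqrt{\bar\delta}+\sqrt{\tau\kappa_B}\big)^2+\sqrt\tau\,\zeta^U,\tag{4.3}$$
*where $q_B=\sum_{i\in B}q_i$ and $\kappa_B=\sum_{i\in B}\kappa_i$. If $\mathcal T$ is deterministic and makes $m_B$ first-round queries to $B$, then $T_B$ makes exactly $\min(U,m_B)$ first-round queries.*

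*Proof.* Order the queries within each round. A *transcript* consists of the coins of $\mathcal T$ followed by all the answers in order. Let $P$ be its distribution on input $x$. Let $G$ be the event that the output is $f(x)$, and put $P^*=P(\cdot\mid G)$.

For a prefix $v$ of a transcript, let $P_v$ and $P^*_v$ be the conditional distributions of the next answer. If $P^*(v)=0$, put $P^*_v=P_v$. Let $q_i$ be the expected number of queries to $x_i$ under $P^*$, and let
$$\kappa_i=\sum_{v:\ \text{the next query is to }x_i}P^*(v)\,\mathrm{KL}(P^*_v\|P_v).$$
Then $\sum_iq_i\le Q$. By the chain rule,
$$\sum_i\kappa_i\le\mathrm{KL}(P^*\|P)=\ln\frac1{P(G)}\le\ln\frac1{1-\delta}\le\bar\delta.$$

Given noisy access to a bit $z$, simulate $\mathcal T$ as follows.

- Draw the coins from their distribution under $P^*$.
- Answer a query to $x_i$ with $i\notin B$, made after the prefix $v$, by a sample from $P^*_v$.
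- Answer a query to $x_i$ with $i\in B$ by $x_i\oplus y$, where $y$ is a fresh noisy reading of $z$.

At the start of each round we know how many of its queries lie in $B$. We obtain that many readings at once and use them in order. The simulation therefore takes $r$ rounds.

Let $R$ be the distribution of the simulated transcript when $z=0$. It is generated in the same way as $P^*$, except that queries to $B$ are answered from $P_v$. So the chain rule gives
$$\mathrm{KL}(P^*\|R)=\kappa_B.$$

Let $N_B$ be the number of queries to $B$, and let $\Lambda_B$ be the likelihood ratio of the corresponding readings. Both are functions of the transcript. Moreover, $\Lambda_B$ is the probability of the transcript in a true execution on $x^B$ divided by its probability in a true execution on $x$. Hence
$$\mathbb E_{P^*}\Lambda_B=\frac{\Pr[\mathcal T\text{ outputs }f(x)\text{ on }x^B]}{P(G)}\le\bar\delta.\tag{4.4}$$

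The test $T_B$ runs this simulation but takes only the first $U$ readings. It accepts if the likelihood ratio $\Lambda$ of the readings taken is at least $\tau$. The claim about its first round is immediate. Its cost is $\mathbb E_R\min(N_B,U)$, so (4.2) follows from (4.1).

For the errors,
$$\beta(T_B)+\tau\alpha(T_B)=\mathbb E_0[\Lambda\mathbf 1_{\Lambda<\tau}]+\tau\Pr\nolimits_0[\Lambda\ge\tau]=\mathbb E_0\min(\Lambda,\tau).$$
Run $T_B$ and the full simulation with the same coins on one infinite sequence of readings. Let $\Lambda'$ be the likelihood ratio of the first $U$ terms of that sequence. Then $\Lambda$ equals $\Lambda_B$ or $\Lambda'$, so
$$\min(\Lambda,\tau)\le\min(\Lambda_B,\tau)+\sqrt{\tau\Lambda'}.$$
By (4.1) and (4.4), the first term has expectation at most $(\sqrt{\bar\delta}+\sqrt{\tau\kappa_B})^2$. The second has expectation $\sqrt\tau\,\zeta^U$. This proves (4.3). □

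**Corollary 4.2.** *Let $\mathrm{fbs}(f)\ge k\ge3$, $\delta\in(0,1/2)$ and $\gamma\in(0,1]$. There is an $r$-round test $T$ with*
$$\sqrt{c(T)}\le\sqrt{Q_r(f,\delta)/k}+O\big(\sqrt{\ln k/k}\big),\qquad\beta(T)+\gamma^2k\,\alpha(T)\le(1+4\gamma)\bar\delta.$$
*The implied constant depends only on $\varepsilon$.*

*Proof.* Take an optimal PNDT and an input $x$ witnessing $\mathrm{fbs}(f)\ge k$. Let $\tau=\gamma^2k$, and let $U$ be least with $\zeta^U\le\bar\delta/k$. Draw $B$ from the witnessing distribution and run $T_B$.

We have $\mathbb Eq_B\le Q_r(f,\delta)/k$ and $\mathbb E\kappa_B\le\bar\delta/k$. The function $(\sqrt u+\sqrt v)^2$ is concave and nondecreasing in $(u,v)$, so we may average (4.2) and (4.3) and substitute these bounds. Finally,
$$U\bar\delta=O(\bar\delta\ln(k/\bar\delta))=O(\ln k),\qquad\sqrt\tau\,\zeta^U\le\gamma\bar\delta,\qquad(1+\gamma)^2+\gamma\le1+4\gamma.\qquad\square$$

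### 4.2 The round elimination lemma

Think of $A$ as a fine for accepting the value 0. The next lemma says that one more round can at best reduce the effective fine from $A$ to $\Gamma(A)$.

**Lemma 4.3 (Round elimination).** *For every $r$-round test $T$ and every $A\ge0$,*
$$c(T)+A\,\alpha(T)\ge\pi(T)\,\Gamma^{(r)}(A).\tag{4.5}$$
*If $r\ge1$, there is a one-round test $\hat T$, whose queries are the first round of $T$, such that $\pi(\hat T)=\pi(T)$ and*
$$c(\hat T)+\Gamma^{(r-1)}(A)\,\alpha(\hat T)\le c(T)+A\,\alpha(T).\tag{4.6}$$

*Proof.* We use induction on $r$. For $r=0$ we have $c=0$ and $\alpha=\pi$, which gives (4.5).

Let $r\ge1$. The assertions are linear in $T$, so we may assume that $T$ is deterministic. Suppose it makes $m$ first-round queries, and continues with the $(r-1)$-round test $T_y$ after the answers $y\in\{0,1\}^m$. Let $\hat T$ accept with probability $\varphi(y)=\pi(T_y)$. Then $\pi(\hat T)=\mathbb E_1\varphi=\pi(T)$. By induction,
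$$c(T)+A\alpha(T)=m+\mathbb E_0\big[c(T_y)+A\alpha(T_y)\big]\ge m+\Gamma^{(r-1)}(A)\,\mathbb E_0\varphi.$$
This is (4.6). Applying (2.5) to the right side gives (4.5). □

For many rounds we use a lattice form of Wald's lower bound for sequential tests [20]. The function $\psi$ interpolates the convex decreasing function $-\ln u/D$. It is therefore convex and decreasing, and $\psi(u)\ge-\ln u/D$.

**Lemma 4.4.** *Every test with $\alpha<1$ satisfies*
$$c\ge(1-\alpha)\,\psi\Big(\frac\beta{1-\alpha}\Big)-\frac{\alpha\ln(1/\alpha)}D,$$
*where the last term is read as 0 if $\alpha=0$.*

*Proof.* Wald's identity gives $\mathbb E_0S=-(1-2\varepsilon)c$. Since $S$ is an integer, this says $c=\mathbb E_0\psi(\Lambda)$. When $z=0$, the mean of $\Lambda$ is $\beta/(1-\alpha)$ given rejection, and at most $1/\alpha$ given acceptance. Apply Jensen's inequality on each of these two events. □

### 4.3 Proofs of Theorems 1.1 and 1.2

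*Proof of Theorem 1.2.* Apply Corollary 4.2 with $\gamma=1/\ln^2k$. The resulting test $T$ meets the hypotheses of Lemma 3.2 with $n=k$. Hence
$$c_r(1/k,\bar\delta)\le\Big(1+O\big(\tfrac{\ln\ln k}{\ln k}\big)\Big)c(T).$$
By (2.1), $c(T)\ge p-o(1)$. The cost bound of Corollary 4.2 therefore gives $Q_r(f,\delta)/k\ge(1-O(\sqrt{\ln k/k}))\,c(T)$. This proves the bound for general $f$. Together with (3.1), it proves the formula for $\mathsf{OR}_n$. □

*Proof of Theorem 1.1.* For part 1, use (4.5) with $A=n/\ln n$, together with Corollary 3.4:
$$p\,\Gamma^{(r)}(n/\ln n)-o(1)\le c_r(1/n,\bar\delta)\le p\,\Gamma^{(r)}(n\ln^2n)+o(1).$$
By Lemma 2.2(2), $c_r(1/n,\bar\delta)$ differs from $p\,\Gamma^{(r)}(n)$ by $o(1)$ if $r\ge2$, and by $o(\sigma(L))$ if $r=1$. The relative error in Theorem 1.2 adds $O((\ln\ln n)^2/\ln n)$ in the first case and $O(\ln L)$ in the second. Lemma 2.2(1) supplies the expansion of $\Gamma^{(r)}(n)$.

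For part 2, Lemma 4.4 and Corollary 3.4 give $c_r(1/n,\bar\delta)=\psi(\bar\delta)+o(1)$. Now apply Theorem 1.2. □

## 5 Deterministic trees and vanishing error

### 5.1 Deterministic trees

*Proof of Theorem 1.3.* Write $m(s)=L/D+s\sqrt{VL/D^3}$. For $y=L+O(\ln L)$, the quantity $(mD-y)/\sqrt{mV}$ increases with $m$. At $m=m(s)+O(1)$ with $s$ fixed, it tends to $s$.

**Lower bound.** Take a deterministic PNDT for $\mathsf{OR}_n$, and let $m_i$ be its number of first-round queries to $x_i$. We may assume that it makes at most $2nL/D$ queries. Apply Lemma 4.1 at $0^n$. All but $2n/L$ indices $i$ satisfy both $q_i\le2L^2/D$ and $\kappa_i\le L/n$.

For such an $i$, take $B=\{i\}$, $\tau=n/L^3$, and $U=O(\ln n)$ with $\zeta^U\le1/n$. Uniformly in $i$, the test $T_B$ has $c=O(L^2)$ and $\beta+\tau\alpha\le\bar\delta+o(1)$.

Apply (4.6) with $A=n$. By Lemma 2.2(1), $\Gamma^{(r-1)}(n)=\Theta(e^L)$. We obtain a one-round test with exactly $m=\min(U,m_i)$ queries, $\pi\ge p-o(1)$ and $\alpha=O(L^3e^{-L})$.

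By (2.2), $\Pr_1[Y_m>L-4\ln L]\ge p-o(1)$. In particular $m\to\infty$, and (2.3) gives $m_i\ge m\ge m(\Phi^{-1}(p)-o(1))$. Now sum over these indices. The omitted indices change the bound by $O(n)=o(n\sqrt L)$.

**Upper bound.** Fix $\eta\in(0,\delta)$. Our test first makes $m=\lceil m(\Phi^{-1}(p+\eta))\rceil$ queries and rejects unless $Y_m\ge L+\ln L$. It passes this round with probability $p+\eta+o(1)$ when $z=1$, and at most $e^{-L}/L$ when $z=0$.

If $r=1$, it then accepts. If $r\ge2$, it runs $\mathsf{CASCADE}_{r-1,\,n\ln^2n}$, whose cost is $O(e^L)$ by Lemmas 2.2 and 3.3. In both cases the test is deterministic, always makes $O(\ln n)$ queries, and has
$$\alpha=o(1/n),\qquad\beta=\bar\delta-\eta+o(1),\qquad c=m+o(1).$$

Run $\mathsf{PAR\_OR}$ with $\theta=\delta-\eta/4$ and $Q$ as in Lemma 3.1. Its error is at most $\delta-\eta/4+o(1)$ on every input.

The final coin is its only randomness, and we remove it as in [9]. Add $\lceil\sqrt n\,\rceil$ pairs of queries to $x_1$ to the first round. Each pair with unequal answers yields a fair bit [19]. These bits provide a coin of bias $\theta+o(1)$ that is independent of all other answers. Letting $\eta\to0$ completes the proof. □

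### 5.2 Vanishing error

The function $H$ expresses Hoeffding's tradeoff between the two error exponents of a one-round test [12]. It is nondecreasing, homogeneous of degree one, and continuous on $[0,\infty)^2$. It satisfies $H(a,0)=a/D$, $H(0,b)=b/D$ and $H(a,b)=\Theta(a+b)$.

For $a,b>0$ the infimum is attained at the point $u^*$ where the two ratios agree. By the Chernoff bound, making $\lceil H(a,b)\rceil$ queries, and accepting when at least a fraction $u^*$ of the answers are 1, gives $\alpha\le e^{-a}$ and $\beta\le e^{-b}$.

*Proof of Theorem 1.4.* Let $L_j=\ell^{(j)}(n/\delta)$, $a=L_r$ and $b=\ln(1/\delta)$. Note that $b\to\infty$.

**Lower bound.** Corollary 4.2 with $\gamma=1$ gives a test with $\beta+n\alpha\le10\delta$ and $\sqrt c\le\sqrt{Q_r(\mathsf{OR}_n,\delta)/n}+o(1)$. It suffices to show that $c\ge(1-o(1))H(a,b)$. Passing to a subsequence, we may assume that $c\le H(a,b)$ and that $a/b$ converges in $[0,\infty]$.

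If $a/b\to0$, Lemma 4.4 gives $c\ge(1-o(1))b/D$, as required.

Otherwise $a\to\infty$ and $c=O(a)$. By Lemma 2.2(1) and (4.6) with $A=n/\delta$, there is a one-round test with cost at most $c$, $\alpha=O(ae^{-a})$ and $\beta=O(e^{-b})$. Fix $\eta>0$. The event that it makes at most $(1+\eta)c$ queries depends only on its coins, and has probability at least $\eta/(1+\eta)$. Condition on this event and pad with unused queries. We obtain a test with exactly $m=\lfloor(1+\eta)c\rfloor$ queries, whose errors have grown by at most a constant factor. Both errors tend to 0, so $m\to\infty$.

If $a/b\to\infty$, apply (2.2) and (2.3) with $y=a-2\ln a$. This gives $m\ge(1-o(1))a/D=(1-o(1))H(a,b)$.

If $a/b$ has a finite positive limit, consider the event that exactly $\lfloor u^*m\rfloor$ answers are 1. By the standard estimate for types [4, Section 11.1], its probability is $e^{-m\,d(u^*\|\varepsilon)+O(\ln m)}$ when $z=0$ and $e^{-m\,d(u^*\|1-\varepsilon)+O(\ln m)}$ when $z=1$. Given this event, the probability of accepting does not depend on $z$, and one of the two decisions has probability at least $1/2$. Therefore
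$$m\,d(u^*\|\varepsilon)\ge(1-o(1))a\qquad\text{or}\qquad m\,d(u^*\|1-\varepsilon)\ge(1-o(1))b.$$
Either way $m\ge(1-o(1))H(a,b)$. Now let $\eta\to0$.

**Upper bound.** If $L_r=1$, lower $r$ to the least index with this property. If $r\ge2$ and $b\ge\ln n$, lower $r$ to 2. These changes affect $a$ by $o(b)$.

Fix $\eta\in(0,1)$ and let $s=\eta(a+b)$. In the first round, make $m=\lceil H(a+s,b+s)\rceil$ queries and apply a test with $\alpha\le e^{-a-s}$ and $\beta\le e^{-b-s}$. Then, in stages $j=r-1,\dots,1$, apply a majority test with $O(L_j+b)$ queries and both errors at most $e^{-2(L_j+b)}$. Reject at the first failure, and accept if there is none.

The last round alone ensures $\alpha=o(\delta/n)$, and a union bound gives $\beta=o(\delta)$. When $z=0$, stage $j$ is reached with probability at most $e^{-(1+\eta)L_{j+1}-\eta b}$. Since $L_j\le e^{L_{j+1}}$, the expected number of queries after the first round is
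$$O\Big((1+b)e^{-\eta b}\sum_je^{-\eta L_{j+1}}\Big)=o(1).$$

Run $\mathsf{PAR\_OR}$ with $\theta=0$ and $Q=\lceil n(m+s)\rceil$. This PNDT is deterministic. By Lemma 3.1 it suffices to check that $\omega=o(\delta)$. For $r=1$ we have $\omega=0$. For $r\ge2$ there are two cases.

- If $b<\ln n$, each test makes $O(\ln^2n)$ queries. Hoeffding's inequality gives $\omega\le\exp(-\Omega(n/\ln^4n))=o(\delta)$.
- If $b\ge\ln n$, then $r=2$ and the second round makes $O(b)$ queries per surviving variable. Exceeding $Q$ requires at least $\eta'n$ survivors, for a constant $\eta'>0$ depending on $\eta$ and $\varepsilon$. So $\omega\le2^ne^{-\eta b\cdot\eta'n}=o(\delta)$.

Letting $\eta\to0$, and using the continuity and homogeneity of $H$, completes the proof. □

## 6 Future work

For one round, Theorem 1.2 leaves an additive uncertainty of $O(n\ln\ln n)$. It would be interesting to reduce this to $o(n)$. For $r=\log^*n+O(1)$, our answer is the value of a one-bit optimization problem, and we do not know a closed form for it.

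Goyal and Saks asked for a combinatorial description of the tradeoff for arbitrary functions. Theorem 1.2 gives the asymptotically best lower bound that depends only on fractional block sensitivity. It is not tight for every function, since PARITY needs $\Omega(n\log n)$ queries with any number of rounds [5]. A natural next step is to combine it with the bounds of [11].

## References

[1] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna: Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *Proc. COLT*, PMLR 65:39–75, 2017.

[2] K. Chandrasekaran and R. Karp: Finding a most biased coin with fewest flips. In *Proc. COLT*, 2014. arXiv:1202.3639.

[3] V. Cohen-Addad, F. Mallmann-Trenn, and C. Mathieu: Instance-optimality in the noisy value- and comparison-model. In *Proc. SODA*, 2020. arXiv:1806.08182.

[4] T. M. Cover and J. A. Thomas: *Elements of Information Theory*. Second edition, Wiley, 2006.

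[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal: Computing with noisy information. *SIAM J. Comput.*, 23(5):1001–1018, 1994.

[6] P. Gács and A. Gál: Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Inform. Theory*, 40(2):579–583, 1994.

[7] J. Gilmer, M. Saks, and S. Srinivasan: Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*, 36(3):265–311, 2016.

[8] M. Göös, T. S. Jayram, T. Pitassi, and T. Watson: Randomized communication versus partition number. *ACM Trans. Comput. Theory*, 10(1), 2018.

[9] N. Goyal and M. Saks: Rounds vs. queries tradeoff in noisy computation. *Theory of Computing*, 6:113–134, 2010.

[10] Y. Gu, X. Li, and Y. Xu: Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In *Proc. COLT*, 2025. arXiv:2502.04632.

[11] Y. Gu, X. Li, and Y. Xu: A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

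[12] W. Hoeffding: Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36(2):369–401, 1965.

[13] M. L. Malloy, G. Tang, and R. D. Nowak: The sample complexity of search over multiple populations. arXiv:1209.1380, 2012.

[14] I. Newman: Computing in fault tolerance broadcast networks. In *Proc. IEEE Conf. on Comput. Complex.*, pp. 113–122, 2004.

[15] R. Raz: A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[16] R. Reischuk and B. Schmeltz: Reliable computation with noisy circuits and decision trees—A general $n\log n$ lower bound. In *Proc. 32nd FOCS*, pp. 602–611, 1991.

[17] V. Strassen: Asymptotische Abschätzungen in Shannons Informationstheorie. In *Trans. Third Prague Conf. on Information Theory*, pp. 689–723, 1962.

[18] D. Suruga: Zero-error expectation equals amortized query complexity. arXiv:2608.04152, 2026.

[19] J. von Neumann: Various techniques used in connection with random digits. In *Monte Carlo Method*, NBS Applied Mathematics Series 12, pp. 36–38, 1951.

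[20] A. Wald: *Sequential Analysis*. Wiley, 1947.

[21] B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang: On the optimal bounds for noisy computing. arXiv:2306.11951, 2023.

[22] B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang: Noisy computing of the OR and MAX functions. arXiv:2309.03986, 2023.
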